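# An O(√log k) approximation for minimum-ratio vertex cuts with arbitrary demands

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized polynomial-time $O(\sqrt{\log k})$ approximation for min-ratio vertex cuts in undirected graphs, with arbitrary vertex capacities and arbitrary symmetric pairwise demands on $k$ terminals. Feige, Hajiaghayi and Lee obtained this ratio for product demands, and the ratio $O(\log k)$ for arbitrary demands. Our bound requires only that every demand pair contain at least one terminal.

The algorithm rounds a new semidefinite relaxation, whose worst-case integrality gap we show to be $\Theta(\sqrt{\log k})$. As an application, we obtain an $O(\sqrt{\log k})$ approximation for sparsest cut in undirected hypergraphs with pairwise demands, with no dependence on the size of the hyperedges.

## 1 Introduction

A *vertex separator* of an undirected graph $G=(V,E)$ is a partition $(A,B,S)$ of $V$ with no edge between $A$ and $B$. A good separator is cheap and disconnects much of the traffic in the graph. Given capacities $c_v\ge0$ and a symmetric demand function $\omega:V\times V\to\mathbb R_+$, not identically zero, its *sparsity* is

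$$\alpha(A,B,S)=\frac{\sum_{v\in S}c_v}{\sum_{u\in A\cup S}\sum_{v\in B\cup S}\omega(u,v)} .$$

We write $\alpha(G)$ for the minimum sparsity. This is the definition of Feige, Hajiaghayi and Lee [11, Sections 3.1 and 3.6]. As in their paper, parts may be empty, and a demand with an end in $S$ counts as separated. Ratios with denominator zero are infinite.

The main theorem of [11] approximates $\alpha(G)$ within $O(\sqrt{\log k})$ for *product* demands $\omega(u,v)=\pi(u)\pi(v)$ supported on $k$ vertices. For arbitrary demands, the same paper obtains $O(\log k)$ from a linear program. Here we remove the product assumption with no loss in the order of the ratio.

For product demands, one distance scale in the relaxation accounts for a constant fraction of the separated demand. Arbitrary demands force us to handle many scales together. For edge cuts this is done by embedding the solution into Euclidean space and projecting onto a random line. A vertex, however, pays for the *largest* displacement among its neighbors. The projection can then lose a further square root of the logarithm of the degree, which cancels the advantage over linear programming.

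### 1.1 Related work

Leighton and Rao [17] gave an $O(\log n)$ approximation for edge and vertex cuts with uniform demands. Arora, Rao and Vazirani [4] improved the edge case to $O(\sqrt{\log n})$. The vertex case followed in [11] and, independently, in [1]. Faster algorithms for balanced vertex separators appear in [15].

For edge cuts with arbitrary demands, the ratio was reduced to $O(\log^{3/4}k)$ in [8] and to $O(\sqrt{\log k}\log\log k)$ in [3]. Chang, Naor and Ren [7] removed the last factor, matching the integrality gap of Naor and Young [20].

For vertex cuts with arbitrary demands and unbounded degrees, the best published ratio that we know of is the $O(\log k)$ of [11]. Logarithmic ratios are also known for polymatroidal networks [9] and hypergraphs [13]. For hyperedges of size at most $r$, Louis [18] and Chan, Louis, Tang and Zhang [6] obtain $O(\sqrt{\log k\log r}\,\log\log k)$ by the projection method above. Substituting the embedding of [7] removes the $\log\log k$ but leaves the dependence on $r$.

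### 1.2 Results and techniques

Call $K\subseteq V$ a *terminal set* if $\omega(u,v)>0$ implies $u\in K$ or $v\in K$. Theorem 3.4 gives a randomized $O(\sqrt{\log k})$ approximation for $\alpha(G)$ whenever there is a terminal set of size $k\ge2$. This contains Theorems 3.11 and 3.12 of [11]. It does not lower the ratio for uniform demands or for treewidth. Günlük [12] measured demands by this parameter in the setting of edge-capacitated flows. Section 6 treats hypergraphs and deduces from [20] that our analysis of the relaxation is tight.

The relaxation (Section 2) has an additional positive semidefinite matrix for each vertex, in the spirit of Lovász and Schrijver [19]. The rounding (Section 3) orients every demand using a Gaussian field at the scale of that demand, and then solves a linear program. Random orientations followed by a single-commodity computation are familiar from [14, 2].

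The analysis constructs a random map into the line. At each scale we smooth a denoising map with Gaussian noise, whose variance depends on the local growth of the terminal set. The use of local growth comes from measured descent [16] and from [7]. The denoising map is a form of the Q-aggregation estimator of statistics [10]. We do not use the structure theorems of [4] or [7].

The main new tool is Lemma 4.2. It shows that the contributions of the scales add in squares, even after taking a maximum over arbitrarily many neighbors. Its proof builds on the mutual information bound of [21, 22]. Related multi-scale uses of mutual information appear in [5, 23, 24].

Throughout, logarithms are natural, $|\cdot|$ is the Euclidean norm, and implied constants are universal. Inputs are rational and $|V|\ge2$.

## 2 A vector program for arbitrary demands

### 2.1 The intended solution

Fix a separator $(A,B,S)$. Let $s_v$ be the indicator of $v\in S$. Put $x_v=-1$ for $v\in B$, and $x_v=1$ otherwise. For an edge $e$, put $x_e=-1$ if $e$ has an end in $B$, and $x_e=1$ otherwise. Then

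$$(1-s_v)(x_e-x_v)=0\qquad\text{whenever } v\in e .$$

We linearize this identity using the products $M_{ab}=x_ax_b$ and $M^v_{ab}=s_vx_ax_b$, for $a,b\in V\cup E$.

### 2.2 The relaxation

The variables are numbers $s_v$ and symmetric matrices $M$ and $M^v$. We regard $M$ as the Gram matrix of vectors $x_a\in\mathbb R^d$.

$$\begin{array}{rll}
\text{minimize}&\dfrac{\sum_v c_vs_v}{\sum_{u,v}\omega(u,v)\,(|x_u-x_v|^2+s_u+s_v)}\\[3mm]
\text{subject to}&M\succeq0,\quad M_{aa}=1,&a\in V\cup E\\
&M^v\succeq0,\quad M^v_{aa}\le s_v,&v\in V,\ a\in V\cup E\\
&M^v_{ae}-M^v_{av}=M_{ae}-M_{av},&v\in e\in E,\ a\in V\cup E .
\end{array}$$

Let $\mathrm{sdp}(G)$ be the infimum. In the intended solution, every pair in $(A\cup S)\times(B\cup S)$ either meets $S$ or has $x_u\ne x_v$. Hence $\mathrm{sdp}(G)\le\alpha(G)$.

If $\alpha(G)=0$, we find an optimal separator by putting all vertices of capacity zero in $S$ and inspecting the components of $G-S$. So assume $\alpha(G)>0$. We may add the constraints $s_v\le2$. The point $M=M^v=\mathrm{Id}$, $s_v=3/2$ satisfies all the inequalities strictly. Binary search and the ellipsoid method therefore give, in polynomial time, a feasible solution of value at most $2\alpha(G)$.

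### 2.3 The geometry of a solution

Let $\Pi_v$ be the orthogonal projection onto the span of $\{x_e-x_v:e\ni v\}$.

**Lemma 2.1.** *Unit vectors $x_a$ and numbers $s_v$ extend to a feasible solution if and only if $|\Pi_vx_a|^2\le s_v$ for all $v$ and $a$.*

*Proof.* Take a feasible solution and let $w=\Pi_vx_a$. Write $w=\sum_bz_bx_b$, where $z$ is a linear combination of the vectors $\mathbf 1_e-\mathbf 1_v$ with $e\ni v$. The last constraint gives $Mz=M^vz$. By Cauchy–Schwarz,

$$|w|^4=\langle x_a,w\rangle^2=(\mathbf 1_a^{\mathsf T}M^vz)^2\le M^v_{aa}\,z^{\mathsf T}M^vz\le s_v|w|^2 .$$

For the converse, take $M^v_{ab}=\langle\Pi_vx_a,\Pi_vx_b\rangle$. □

Write $y_t=x_t$ for $t\in K$. Let $X$ be a finite set of unit vectors, and let $\Pi$ be the projection onto the span of $X-X$. We call $X$ *$s$-thin* if $|\Pi z|^2\le s$ for every $z\in X\cup\{y_t:t\in K\}$. In that case every $w\in X-X$ satisfies

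$$|w|\le2\sqrt s,\qquad\text{and}\qquad|\langle w,z\rangle|\le2s\ \text{ whenever }|\Pi z|^2\le s. \tag{1}$$

By Lemma 2.1, the set $\{x_v\}\cup\{x_e:e\ni v\}$ is $s_v$-thin.

## 3 Rounding the vector program

### 3.1 From line maps to separators

Call a pair $f:V\to\mathbb R$, $\ell:V\to\mathbb R_+$ *admissible* if $|f(u)-f(v)|\le\ell_u+\ell_v$ for every edge $uv$. The following is a version of the charging lemma of [11].

**Lemma 3.1.** *From an admissible pair one can find, in polynomial time, a separator of sparsity at most*
$$\frac{4\sum_vc_v\ell_v}{\sum_{u,v}\omega(u,v)|f(u)-f(v)|}.$$

*Proof.* For $q\in\mathbb R$, place $v$ in $A_q$, $S_q$ or $B_q$ according as the interval $[f(v)-\ell_v,f(v)+\ell_v]$ lies below $q$, contains $q$, or lies above $q$. Intervals of adjacent vertices meet, so this is a separator. Its capacity integrates over $q$ to $2\sum_vc_v\ell_v$.

If $f(u)<q<f(v)$, then $u\in A_q\cup S_q$ and $v\in B_q\cup S_q$. By symmetry of $\omega$, the separated demand integrates to at least $\frac12\sum_{u,v}\omega(u,v)|f(u)-f(v)|$. Return the best of the $O(|V|)$ distinct separators. □

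### 3.2 Orienting the demands

A *scale* is a number $\rho=2^j$ with $j\in\mathbb Z$. The Gaussian kernel $\exp(-|z-z'|^2/(800\rho^2))$ is positive definite. It is therefore the inner product of unit feature vectors in a Hilbert space. Project these vectors onto the span of the features of the $y_t$. This gives a map $\theta_\rho:\mathbb R^d\to\mathbb R^k$ with

$$|\theta_\rho|\le1,\qquad \mathrm{Lip}(\theta_\rho)\le\frac1{20\rho},\qquad\langle\theta_\rho(y_t),\theta_\rho(y_{t'})\rangle=e^{-|y_t-y_{t'}|^2/(800\rho^2)}. \tag{2}$$

The map is smooth, since its coordinates are linear combinations of kernel functions.

Draw independent standard Gaussian vectors $\Gamma_\rho\in\mathbb R^k$, one for each scale. For terminals with $y_t\ne y_{t'}$, let $\rho$ be the scale with $32\rho\le|y_t-y_{t'}|<64\rho$, and set

$$\varepsilon(t,t')=\operatorname{sign}\langle\Gamma_\rho,\theta_\rho(y_t)-\theta_\rho(y_{t'})\rangle .$$

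If $y_t=y_{t'}$, set $\varepsilon(t,t')=0$.

At most $k^2$ scales are needed to sample these signs. By (2), each is the sign of a Gaussian of variance at least 1. Working with polynomially many bits therefore changes their joint law only by an exponentially small amount, which we ignore.

We prove the next theorem in Section 5. The algorithm never computes the function $F$.

**Theorem 3.2.** *For any $k\ge2$ unit vectors $(y_t)_{t\in K}$ there is a random function $F:\mathbb R^d\to\mathbb R$, depending linearly on finitely many of the $\Gamma_\rho$, with the following properties. Here $1\le L=O(\sqrt{\log k})$ and $\kappa=2^{-14}$.*

*(a) If $X$ is $s$-thin and $x\in X$, then $\mathbb E\max_{z\in X}|F(z)-F(x)|\le Ls$.*

*(b) For all $t,t'\in K$, $\ \mathbb E[\varepsilon(t,t')(F(y_t)-F(y_{t'}))]\ge\kappa|y_t-y_{t'}|^2$.*

### 3.3 The algorithm

Given a feasible solution, assign length $s_u+s_v$ to each edge $uv$. Let $\delta(v)$ be the shortest-path distance from $v$ to $K$, and let $t(v)$ be a nearest terminal. Components without terminals carry no demand, because $\alpha(G)>0$, and we set $\delta=0$ on them.

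**Algorithm Round**

1. List the separators $(V\setminus\{v\},\emptyset,\{v\})$ for $v\in V$.
2. Apply Lemma 3.1 to the admissible pair $(\delta,s)$.
3. Sample the signs. By linear programming, minimize $\sum_vc_v\ell_v$ over admissible pairs satisfying
$$\sum_{u,v}\omega(u,v)\,\varepsilon(t(u),t(v))\,(f(u)-f(v))\ge1 .$$
If this is feasible, apply Lemma 3.1 to an optimal pair.
4. Return the sparsest separator found.

### 3.4 Analysis of the algorithm

**Proposition 3.3.** *Suppose that $\alpha(G)>0$ and that the given solution has finite value $\Lambda$. Put $\lambda=32L\Lambda/\kappa$. Either Step 1 or Step 2 finds a separator of sparsity at most $\lambda$, or Step 3 does so with probability at least $(\alpha(G)/2\lambda)^2$.*

*Proof.* Put $N=\sum_vc_vs_v$. Summing over ordered pairs, let

$$D_0=\sum\omega(u,v)(s_u+s_v),\quad D_1=\sum\omega(u,v)|x_u-x_v|^2,\quad D_2=\sum\omega(u,v)(\delta(u)+\delta(v)).$$

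Thus $\Lambda=N/(D_0+D_1)$. The separators of Step 1 have sparsities $c_v/\sum_u\omega(u,v)$, and the least of these is at most $2N/D_0$. If $D_0\ge D_1$, this is at most $4\Lambda\le\lambda$. So assume $D_0<D_1$, which gives

$$LN\le\kappa\lambda D_1/16. \tag{3}$$

Every demand pair has an end with $\delta=0$, so $D_2=\sum\omega(u,v)|\delta(u)-\delta(v)|$. If $D_2\ge\kappa D_1/(4L)$, Step 2 finds sparsity at most $4N/D_2\le\lambda$. So assume also that $D_2<\kappa D_1/(4L)$.

Set $f(v)=F(x_v)$ and $\ell_v=\max_{e\ni v}|F(x_e)-F(x_v)|$, with $\ell_v=0$ for isolated $v$. This pair is admissible. Let $\mathsf{cost}=\sum_vc_v\ell_v$, and let $\mathsf{gain}$ be the left side of the constraint in Step 3. Theorem 3.2(a) gives $\mathbb E\,\mathsf{cost}\le LN$. Summing the same bound along a shortest path gives $\mathbb E|f(v)-f(t(v))|\le L\delta(v)$.

By (1) and Lemma 2.1, for each $a$ the function $v\mapsto|x_a-x_v|^2=2-2\langle x_a,x_v\rangle$ changes by at most $4(s_u+s_v)$ along an edge $uv$. Hence, for a demand pair,

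$$|y_{t(u)}-y_{t(v)}|^2\ge|x_u-x_v|^2-4\delta(u)-4\delta(v).$$

Theorem 3.2(b) now yields

$$\mathbb E\,\mathsf{gain}\ge\kappa(D_1-4D_2)-LD_2\ge\kappa D_1-2LD_2\ge\kappa D_1/2 .$$

The variable $\mathsf{cost}$ is a seminorm of a standard Gaussian vector. If its Lipschitz constant is $\sigma$, then its mean is at least $\sigma\sqrt{2/\pi}$. Its variance is at most $\sigma^2$ by the Gaussian Poincaré inequality. Hence $(\mathbb E\,\mathsf{cost}^2)^{1/2}\le2LN$.

Let $\alpha_0\in[\alpha(G),\infty]$ be the sparsity found in Step 3, and let $p=\Pr[\alpha_0\le\lambda]$. Rescaling $(f,\ell)$ and applying Lemma 3.1 shows that $\mathsf{gain}\le4\,\mathsf{cost}/\alpha_0$. In particular $N$ and $\lambda$ are positive. By Cauchy–Schwarz and (3),

$$\frac{\kappa D_1}2\le\frac{4LN}\lambda+\frac{8LN\sqrt p}{\alpha(G)}\le\frac{\kappa D_1}4+\frac{\kappa\lambda D_1\sqrt p}{2\alpha(G)} .$$

Thus $\sqrt p\ge\alpha(G)/(2\lambda)$. □

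When $\Lambda\le2\alpha(G)$, the success probability is $\Omega(1/\log k)$, so $O(\log k)$ repetitions suffice. We can find a terminal set of at most twice the minimum size by repeatedly adding both ends of an uncovered demand pair. Given Theorem 3.2, this proves our main result.

**Theorem 3.4.** *There is a randomized polynomial-time algorithm with the following guarantee. Given an undirected graph with nonnegative vertex capacities, and symmetric demands that have a terminal set of size $k\ge2$, it returns with probability at least $1/2$ a vertex separator satisfying*
$$\alpha(A,B,S)\le O(\sqrt{\log k})\,\alpha(G).$$
*Moreover, $\alpha(G)\le O(\sqrt{\log k})\,\mathrm{sdp}(G)$.*

## 4 Gaussian smoothing at many scales

Let $g$ denote a standard Gaussian vector in $\mathbb R^d$, independent of everything else. Write $P_\tau\phi(z)=\mathbb E\,\phi(z+\sqrt\tau g)$.

### 4.1 Mutual information

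Let $W$ take finitely many values, all in a ball of radius $r$. Put $h(\tau)=\tau\,I(W;W+\sqrt\tau g)$, where $I$ is mutual information. Then

$$h(\tau)\le r^2/2\qquad\text{and}\qquad h(\tau/2)\le h(\tau). \tag{4}$$

For the first inequality, bound the information by the mean relative entropy of $N(W,\tau\mathrm{Id})$ with respect to $N(z,\tau\mathrm{Id})$, where $z$ is the center of the ball. For the second, two conditionally independent observations of variance $\tau$ carry at most twice the information of one. Their average is an observation of variance $\tau/2$.

**Lemma 4.1** ([21, 22])**.** *Let $\Gamma$ be a standard Gaussian vector, let $Z$ be jointly distributed with it, and let $\Gamma'$ be a copy of $\Gamma$ independent of $Z$. If $\psi\ge0$ and $\psi(z,\cdot)$ is $b$-Lipschitz for every $z$, then*
$$\mathbb E\,\psi(Z,\Gamma)\le\mathbb E\,\psi(Z,\Gamma')+b\sqrt{2I(\Gamma;Z)} .$$

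*Proof.* Let $\psi_0(z,\cdot)$ be $\psi(z,\cdot)$ minus its Gaussian mean. For $\mu>0$, the variational formula for relative entropy and Gaussian concentration give
$$\mu\,\mathbb E\,\psi_0(Z,\Gamma)\le I(\Gamma;Z)+\log\mathbb E\,e^{\mu\psi_0(Z,\Gamma')}\le I(\Gamma;Z)+\mu^2b^2/2.$$
Optimize over $\mu$. □

### 4.2 Adding the scales

**Lemma 4.2** (Summation lemma)**.** *Let $\Pi$ be an orthogonal projection of $\mathbb R^d$, and let $\mathcal W$ be a finite set of vectors of norm at most $r$ in its range. For $i=1,\dots,n$, let $\tau_i$ be an integer power of 2, and let $\phi_i:\mathbb R^d\to\mathbb R^k$ be a $C^1$ map whose Jacobian satisfies, everywhere,*
$$\|D\phi_i\|_{\rm op}\le a_i\sqrt{\tau_i},\qquad\|D\phi_i\,\Pi\|_{\rm HS}\le a_ir .$$
*Let $\Gamma_1,\dots,\Gamma_n$ be independent standard Gaussian vectors in $\mathbb R^k$. Then for every $x$,*
$$\mathbb E\max_{w\in\mathcal W}\Big|\sum_i\langle\Gamma_i,P_{\tau_i}\phi_i(x+w)-P_{\tau_i}\phi_i(x)\rangle\Big|\le2r^2\Big(\sum_ia_i^2\Big)^{1/2}.$$

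*Proof.* Order the indices so that $\tau_1\ge\dots\ge\tau_n$. Let $W$ be a maximizer, regarded as a function of $\Gamma=(\Gamma_1,\dots,\Gamma_n)$. Let $\xi$ be a standard Brownian motion in $\mathbb R^d$, independent of $\Gamma$. For $q\in(0,1]$ define

$$Y_i=x+qW+\xi(\tau_i),\qquad R_i=\sum_{j\le i}\Pi\,D\phi_j(Y_j)^{\mathsf T}\Gamma_j .$$

By the fundamental theorem of calculus, the sum in the statement at $w=W$ equals $\int_0^1\mathbb E[\langle R_n,W\rangle\mid\Gamma]\,dq$. It therefore suffices to prove $\mathbb E|R_n|\le2r|a|$ for each fixed $q$, where $a=(a_1,\dots,a_n)$.

Let $Z_i=(\Gamma_{<i},Y_1,\dots,Y_i)$ and $I_i=I(\Gamma_i;Z_i)$. We claim that

$$\sum_i\tau_iI_i\le r^2/2. \tag{5}$$

The vector $\Gamma_i$ is independent of $\Gamma_{<i}$. The differences $Y_j-Y_i=\xi(\tau_j)-\xi(\tau_i)$, for $j<i$, are jointly independent of $(\Gamma,Y_i)$. Hence $I_i=I(\Gamma_i;Y_i\mid\Gamma_{<i})$.

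Given $W$, the observation $Y_i$ is independent of $\Gamma$. Expanding $I(W,\Gamma_i;Y_i\mid\Gamma_{<i})$ by the chain rule in both orders therefore gives

$$I_i=I(W;Y_i\mid\Gamma_{<i})-I(W;Y_i\mid\Gamma_{\le i}).$$

Put $h_i(\tau)=\tau\,I(W;qW+\xi(\tau)\mid\Gamma_{\le i})$, so that $\tau_iI_i=h_{i-1}(\tau_i)-h_i(\tau_i)$. Applying (4) conditionally on $\Gamma_{\le i}$ gives $h_i(\tau_{i+1})\le h_i(\tau_i)$. The sum in (5) thus telescopes to at most $h_0(\tau_1)\le r^2/2$, proving the claim.

Now consider the potential

$$U_i=\mathbb E\Big(|R_i|^2+r^2\sum_{j>i}a_j^2\Big)^{1/2}.$$

Both $R_{i-1}$ and $D\phi_i(Y_i)$ are functions of $Z_i$. The quantity inside the expectation therefore has the form $\psi(Z_i,\Gamma_i)$, where $\psi$ is $a_i\sqrt{\tau_i}$-Lipschitz in its second argument.

If we replace $\Gamma_i$ by an independent copy, the conditional mean of $|R_i|^2$ given $Z_i$ becomes

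$$|R_{i-1}|^2+\|D\phi_i(Y_i)\Pi\|_{\rm HS}^2\le|R_{i-1}|^2+a_i^2r^2.$$

Jensen's inequality and Lemma 4.1 give $U_i\le U_{i-1}+a_i\sqrt{2\tau_iI_i}$. Since $U_0=r|a|$, Cauchy–Schwarz and (5) yield $\mathbb E|R_n|=U_n\le2r|a|$. □

## 5 The random line embedding

This section proves Theorem 3.2. Terminal vectors are counted with multiplicity.

### 5.1 Local growth

Let $n(z,u)$ be the number of $t\in K$ with $|y_t-z|\le u$. For a terminal vector $y$, define

$$\mathrm{gr}(y,\rho)=\sup_{u\ge\rho}\frac{\rho^2}{u^2}\log\frac{n(y,u)}{n(y,\rho)}\ \in[0,\log k].$$

For any $x$, let $\mathrm{gr}^*(x,\rho)$ be the maximum of $\mathrm{gr}(y,\rho)$ over terminal vectors within distance $\rho/2$ of $x$, or 0 if there are none.

**Lemma 5.1.** *For every $x$, $\ \sum_\rho\mathrm{gr}^*(x,\rho)\le5\log k$, where the sum is over all scales.*

*Proof.* The function $H(u)=\log\max\{1,n(x,u)\}$ is nondecreasing, with values in $[0,\log k]$. If $|y-x|\le\rho/2$ and $2^i\rho\le u\le2^{i+1}\rho$, then $n(y,u)\le n(x,2^{i+2}\rho)$ and $n(y,\rho)\ge n(x,\rho/2)\ge1$. Thus

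$$\mathrm{gr}^*(x,\rho)\le\sum_{i\ge0}4^{-i}\big(H(2^{i+2}\rho)-H(\rho/2)\big).$$

Summing over $\rho$ gives at most $\sum_{i\ge0}4^{-i}(i+3)\log k\le5\log k$. □

### 5.2 A denoising map

For a probability vector $p$ on $K$, write $\bar p=\sum_tp_ty_t$, and let $\mathrm{Ent}(p)$ be its Shannon entropy. For $\tau>0$, let $p_z$ be the unique maximizer of the strictly concave function

$$J_z(p)=\langle z,\bar p\rangle-\tfrac14|\bar p|^2+8\tau\,\mathrm{Ent}(p).$$

Set $T_\tau(z)=\bar p_z$ and $\widetilde T_\tau=P_\tau T_\tau$. The latter map is smooth, since $T_\tau$ is bounded.

**Lemma 5.2.** *We have $\|D\widetilde T_\tau\|_{\rm op}\le2$. If $\Pi$ is an orthogonal projection with $|\Pi y_t|^2\le s$ for all $t$, then $\|D\widetilde T_\tau\,\Pi\|_{\rm HS}\le\sqrt{s/\tau}$.*

*Proof.* Optimality and the quadratic term give $J_z(p_z)\ge J_z(p)+\frac14|\bar p-\bar p_z|^2$ for all $p$. Apply this with $p=p_{z'}$, exchange $z$ and $z'$, and add. The result is

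$$\langle z-z',T_\tau(z)-T_\tau(z')\rangle\ge\tfrac12|T_\tau(z)-T_\tau(z')|^2.$$

So $T_\tau$ is 2-Lipschitz, and hence so is $\widetilde T_\tau$.

The vector $T_\tau(z)$ is a subgradient of the convex function $\Psi(z)=\max_pJ_z(p)$. Being continuous in $z$, it is the gradient. Therefore $D\widetilde T_\tau$ is the Hessian of $P_\tau\Psi$, and is *symmetric*. Using this and Gaussian integration by parts,

$$(D\widetilde T_\tau(z)\,\Pi)^{\mathsf T}=\Pi\,D\widetilde T_\tau(z)=\tau^{-1/2}\,\mathbb E\big[\Pi T_\tau(z+\sqrt\tau g)\,g^{\mathsf T}\big].$$

The coordinates of $g$ are orthonormal in $L_2$. By Bessel's inequality, the squared Hilbert–Schmidt norm is at most $\tau^{-1}\mathbb E|\Pi T_\tau(z+\sqrt\tau g)|^2$. This is at most $s/\tau$, because $T_\tau$ takes values in the convex hull of the $y_t$. □

**Lemma 5.3.** *Let $y$ be a terminal vector, let $m\ge\max\{1,\mathrm{gr}(y,\rho)\}$, and let $\tau=\rho^2/(128m)$. Then $\mathbb E|\widetilde T_\tau(y+\sqrt\tau g)-y|\le2\rho$.*

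*Proof.* Put $\xi=\sqrt{2\tau}g$ and $p^*=p_{y+\xi}$. By Jensen's inequality it suffices to show $\mathbb E|\bar p^*-y|^2\le4\rho^2$.

Write $d_t=|y_t-y|$ and $n_0=n(y,\rho)$. Since the terminal vectors have norm 1, $J_{y+\xi}(p)$ equals, up to a term independent of $p$,

$$-\tfrac14|\bar p-y|^2+\sum_tp_t\big(\langle\xi,y_t-y\rangle-\tfrac14d_t^2\big)+8\tau\,\mathrm{Ent}(p).$$

At the uniform distribution on $\{t:d_t\le\rho\}$, this expression has mean at least $-\rho^2/2+8\tau\log n_0$. At the maximizer $p^*$, the Gibbs variational principle bounds it above by

$$-\tfrac14|\bar p^*-y|^2+8\tau\log\sum_t\exp\frac{\langle\xi,y_t-y\rangle-d_t^2/4}{8\tau}.$$

The $t$-th exponential has mean $\exp(-d_t^2/(64\tau))=\exp(-2md_t^2/\rho^2)$. The definition of growth gives $n(y,u)\le n_0e^{mu^2/\rho^2}$ for all $u\ge0$, so

$$\sum_te^{-2md_t^2/\rho^2}=\int_0^\infty2e^{-2b}\,n\big(y,\rho\sqrt{b/m}\big)\,db\le2n_0 .$$

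Take expectations and use concavity of the logarithm. We obtain $\frac14\mathbb E|\bar p^*-y|^2\le\rho^2/2+8\tau\log2\le\rho^2$. □

### 5.3 The construction

Let $\gamma=10^{-4}$, and let $m$ range over $1,2,4,\dots$. Define

$$K_{\rho,m}=\{t\in K:\mathrm{gr}(y_t,\rho)\ge\gamma m\}.$$

These sets decrease with $m$ and are empty for $m>\bar m:=\gamma^{-1}\log k$. By Lemma 5.1, only finitely many of them are nonempty.

Fix a smooth nonincreasing function $\zeta$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. Define smooth cutoffs $\chi_{\rho,m}=\zeta\circ\sigma_{\rho,m}$, where

$$\sigma_{\rho,m}(z)=-\frac1{\log k}\log\sum_{t\in K_{\rho,m}}\exp\Big(-\frac{16\log k}{\rho^2}\,(1-\langle z,y_t\rangle)\Big).$$

If $K_{\rho,m}$ is empty, set $\chi_{\rho,m}=0$. Let $\eta_{\rho,m}=\chi_{\rho,m}-\chi_{\rho,2m}$. Then $\eta_{\rho,m}\ge0$ and $\sum_m\eta_{\rho,m}=\chi_{\rho,1}\le1$.

If a unit vector $z$ has distance $u$ from $\{y_t:t\in K_{\rho,m}\}$, then $8u^2/\rho^2-1\le\sigma_{\rho,m}(z)\le8u^2/\rho^2$. Consequently,

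$$\chi_{\rho,m}(z)=1\ \text{ if }u=0,\qquad\chi_{\rho,m}=\eta_{\rho,m}=0\ \text{ near }z\ \text{ if }u>\rho/2. \tag{6}$$

Finally, with $\tau=\tau(\rho,m)=\rho^2/(128m)$, put

$$\phi_{\rho,m}=\theta_\rho\circ\widetilde T_\tau,\qquad\Phi_{\rho,m}=P_\tau\phi_{\rho,m},\qquad f_{\rho,m}(z)=\langle\Gamma_\rho,\Phi_{\rho,m}(z)\rangle .$$

Both $\phi_{\rho,m}$ and $\Phi_{\rho,m}$ take values in the unit ball. The embedding is

$$F=\sum_\rho F_\rho,\qquad F_\rho=\rho^2\sum_{m\le\bar m}\eta_{\rho,m}\,f_{\rho,m}.$$

### 5.4 Separating the terminals

We prove part (b). The case $y_t=y_{t'}$ is trivial. Otherwise write $y=y_t$ and $y'=y_{t'}$, and let $\rho$ be the scale with $32\rho\le|y-y'|<64\rho$.

By symmetry, assume $n(y,\rho)\le n(y',\rho)$. The two balls of radius $\rho$ are disjoint, so $n(y,65\rho)\ge2n(y,\rho)$. Hence $\mathrm{gr}(y,\rho)\ge65^{-2}\log2>\gamma$, and $\chi_{\rho,1}(y)=1$.

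Suppose that $z\in\{y,y'\}$ and $\eta_{\rho,m}(z)>0$. Then $\chi_{\rho,2m}(z)<1$, so (6) gives $\mathrm{gr}(z,\rho)<2\gamma m\le m$. By Lemma 5.3 and (2),

$$|\Phi_{\rho,m}(z)-\theta_\rho(z)|\le1/10 .$$

The unit vectors $\theta_\rho(y)$ and $\theta_\rho(y')$ have inner product at most $e^{-1024/800}<1/2$. Let $\nu$ be the unit vector in the direction of $\theta_\rho(y)-\theta_\rho(y')$. Then $\langle\nu,\theta_\rho(y)\rangle\ge\frac12$ and $\langle\nu,\theta_\rho(y')\rangle\le-\frac12$.

The other scales of $F$ have mean zero and are independent of $\varepsilon(t,t')=\operatorname{sign}\langle\Gamma_\rho,\nu\rangle$. Therefore

$$\begin{aligned}\mathbb E[\varepsilon(t,t')(F(y)-F(y'))]&=\sqrt{2/\pi}\,\rho^2\sum_m\big\langle\nu,\ \eta_{\rho,m}(y)\Phi_{\rho,m}(y)-\eta_{\rho,m}(y')\Phi_{\rho,m}(y')\big\rangle\\&\ge\sqrt{2/\pi}\,\rho^2\cdot\tfrac25\big(\chi_{\rho,1}(y)+\chi_{\rho,1}(y')\big)\\&\ge\rho^2/4\ \ge\ \kappa|y-y'|^2 .\end{aligned}$$

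### 5.5 Oscillation on a thin set

We prove part (a). Let $X$ be $s$-thin with projection $\Pi$, and fix $x\in X$. If $s=0$ then $X=\{x\}$, so assume $s>0$. Maxima below are over $z\in X$. We write $w=z-x$, and $\Delta\psi=\psi(z)-\psi(x)$ for any function $\psi$.

**Scales with $\rho^2\le s$.** Fix $\rho$. Among the pairs $(z,m)$ with $\eta_{\rho,m}(z)>0$, let $(z^*,m^*)$ maximize $|f_{\rho,m}(z)|$. If there is no such pair, $F_\rho$ vanishes on $X$. Otherwise (6) provides a terminal $t^*$ with $|y_{t^*}-z^*|\le\rho/2$.

Let $Y=z^*+\sqrt{\tau(\rho,m^*)}\,g$. Bound the entropy of $(t^*,m^*)$ by counting, and apply (4) conditionally on this pair. This gives

$$I(\Gamma_\rho;t^*,m^*,Y)\le\log k+\log\bar m+16\bar m=O(\log k).$$

By Jensen's inequality and Lemma 4.1,

$$\mathbb E\max|F_\rho(z)|\le\rho^2\,\mathbb E|\langle\Gamma_\rho,\phi_{\rho,m^*}(Y)\rangle|=O(\rho^2\sqrt{\log k}).$$

Summing the geometric series, these scales contribute $O(s\sqrt{\log k})$.

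**Scales with $\rho^2>s$.** All remaining sums over $\rho$ are restricted to these scales. We need three estimates.

First, take finitely many distinct scales. For each, choose one value $m(\rho)$ and a deterministic coefficient $b_\rho\in[0,1]$. By (1), (2) and Lemma 5.2, the maps $b_\rho\rho^2\phi_{\rho,m(\rho)}$ satisfy the hypotheses of Lemma 4.2 with $r=2\sqrt s$ and $a_\rho=\rho/\sqrt{\tau}=\sqrt{128\,m(\rho)}$. Hence

$$\mathbb E\max\Big|\sum_\rho b_\rho\rho^2\Delta f_{\rho,m(\rho)}\Big|\le O(s)\Big(\sum_\rho m(\rho)\Big)^{1/2}. \tag{7}$$

Second, let $m_\rho$ be the largest $m$ with $\gamma m\le\mathrm{gr}^*(x,\rho)$, or 0 if there is none. By (6) and Lemma 5.1,

$$\eta_{\rho,m}\text{ vanishes near }x\text{ for }m>m_\rho,\qquad\sum_\rho m_\rho=O(\log k). \tag{8}$$

Third, $\nabla\sigma_{\rho,m}$ is $-16\rho^{-2}$ times a weighted average of the $y_t$. The second derivative $\partial_w^2\sigma_{\rho,m}$ is $-256\rho^{-4}\log k$ times the variance of $\langle w,y_t\rangle$ under the same weights. By thinness and (1), everywhere on $\mathbb R^d$,

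$$|\Pi\nabla\eta_{\rho,m}|=O\Big(\frac{\sqrt s}{\rho^2}\Big),\qquad|\partial_w\eta_{\rho,m}|=O\Big(\frac s{\rho^2}\Big),\qquad|\partial_w^2\eta_{\rho,m}|=O\Big(\frac{s^2\log k}{\rho^4}\Big). \tag{9}$$

Now expand each summand of $F$, omitting the subscripts, as

$$\Delta(\eta f)=\eta(x)\,\Delta f+\Delta\eta\,\Delta f+f(x)\,\partial_w\eta(x)+f(x)\big(\Delta\eta-\partial_w\eta(x)\big).$$

We bound the four resulting sums in turn.

*The first sum.* For $j\ge0$, group the terms with $m=2^{-j}m_\rho\ge1$. By (8), these groups contain all nonzero terms. Each group has at most one term per scale, so by (7) and (8) it contributes $O(s\,2^{-j/2}\sqrt{\log k})$. The total is $O(s\sqrt{\log k})$.

*The second sum.* Use $|\Delta\eta|=O(s/\rho^2)$, and apply (7) to one scale at a time. The contribution is at most

$$\sum_{\rho^2>s}O(s/\rho^2)\sum_{m\le\bar m}O(s\sqrt m)=O(s\sqrt{\log k}).$$

*The third sum.* This equals $\langle w,\sum_\rho Q_\rho\rangle$, where

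$$Q_\rho=\rho^2\sum_{m\le m_\rho}f_{\rho,m}(x)\,\Pi\nabla\eta_{\rho,m}(x).$$

The vectors $Q_\rho$ are independent and centered, and they do not depend on $z$. Since $m$ runs over powers of 2, each has $O(\sqrt{m_\rho})$ summands. By (9), each summand has $L_2$ norm $O(\sqrt s)$. Thus $\mathbb E|\sum_\rho Q_\rho|^2=O(s\sum_\rho m_\rho)=O(s\log k)$. As $|w|\le2\sqrt s$, the contribution is $O(s\sqrt{\log k})$.

*The fourth sum.* By (9) and Taylor's theorem,

$$\rho^2|\Delta\eta-\partial_w\eta(x)|\le O(s)\min\{1,\ s\log k/\rho^2\}.$$

The minimum sums to $O(\log\log4k)$ over the scales with $\rho^2>s$. There are $O(\log\log4k)$ values of $m$, and $\mathbb E|f_{\rho,m}(x)|\le1$. The contribution is $O(s(\log\log4k)^2)=O(s\sqrt{\log k})$.

This proves part (a), and completes the proofs of Theorems 3.2 and 3.4. □

## 6 Hypergraph cuts and an integrality gap

### 6.1 Sparsest cut in hypergraphs

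Consider an undirected hypergraph with nonnegative hyperedge capacities, and symmetric demands between distinct nodes. The *ratio* of a node set $U$ is the capacity of the hyperedges meeting both $U$ and its complement, divided by $\sum_{u\in U,v\notin U}\omega(u,v)$. Let $\varphi$ be the minimum ratio.

Choose any set $U_0$ of finite ratio $\varphi_0$. Form the bipartite incidence graph $G$ of nodes and hyperedges. Hyperedges keep their capacities, and every node gets capacity $\varphi_0\sum_{u,v}\omega(u,v)$.

If a separator has a node in $S$, its sparsity is at least the ratio of $U_0$. Otherwise, let $U$ be the set of nodes in $A$. Then $S$ contains every hyperedge cut by $U$, so the sparsity is at least the ratio of $U$. Conversely, each $U$ gives a separator whose sparsity equals the ratio of $U$. Thus $\alpha(G)=\varphi$, and Theorem 3.4 gives the following.

**Corollary 6.1.** *Sparsest cut in undirected hypergraphs, with pairwise demands that have a terminal set of size $k\ge2$, has a randomized polynomial-time $O(\sqrt{\log k})$ approximation. The ratio does not depend on the sizes of the hyperedges.*

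### 6.2 An integrality gap for the vector program

A metric is of *negative type* if it is the square of a Euclidean distance. We use the following theorem of Naor and Young [20]. For every $k\ge2$ there are a graph on $k$ nodes with edge capacities $c_{ij}$, demands $\omega$ and minimum ratio $\varphi>0$, and a metric $d$ of negative type on its nodes, such that

$$\frac{\sum_{i<j}c_{ij}\,d(i,j)}{\sum_{i<j}\omega(i,j)\,d(i,j)}\le O\Big(\frac\varphi{\sqrt{\log k}}\Big). \tag{10}$$

Let $G$ be the incidence graph of this instance, as in Section 6.1, so that $\alpha(G)=\varphi$. For $\beta>0$, positive definiteness of the Gaussian kernel gives unit vectors $y_i$ with $\langle y_i,y_j\rangle=e^{-\beta d(i,j)}$.

Assign $y_i$ to node $i$ and to all edges of $G$ at $i$, and set $s_i=0$. For a vertex $v$ representing the edge $ij$, with $i<j$, set $x_v=y_i$ and $s_v=|y_i-y_j|^2/4$. The triangle inequality for $d$ gives, for every node $h$,

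$$|\langle y_h,y_j-y_i\rangle|\le1-e^{-\beta d(i,j)}=\tfrac12|y_i-y_j|^2 .$$

Hence $|\Pi_vy_h|^2\le s_v$, and the solution is feasible by Lemma 2.1. As $\beta\to0$, its value tends to one eighth of the left side of (10). Together with Theorem 3.4, this determines the gap.

**Theorem 6.2.** *Over instances with $\alpha(G)>0$ and a terminal set of size $k\ge2$, the supremum of $\alpha(G)/\mathrm{sdp}(G)$ is $\Theta(\sqrt{\log k})$.*
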